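\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\tcbset{colback=blue!5,colframe=black,boxrule=0.5pt}

\title{Generalized Functional ANOVA:\\ A Short Proof by Exchange of Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized functional ANOVA splits a function of dependent inputs into hierarchically orthogonal components. For a density on a cube that lies between two positive constants, Ferrere, Bousquet, Gamboa and Loubes showed that each component has a unique expansion in Legendre products divided by a marginal density. Their proof inverts a block triangular operator and relies on an earlier uniqueness theorem. We give a proof of about half a page that uses only the Legendre basis and the Hilbert projection theorem. For each set of variables, the classical and the generalized ANOVA spaces are complements of the same subspace, so one can be exchanged for the other in a direct sum. Doing this from the largest set to the smallest proves existence and uniqueness together. The expansion is then an ordinary Legendre series, divided by the marginal density. The Riesz basis property, on which the original proof rests, follows as a corollary.
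\end{abstract}

\section{Introduction}

\paragraph{Notations.}
We write $\mathbb N_+=\{1,2,\dots\}$ and $[d]=\{1,\dots,d\}$. The random vector $\mathbf X$ takes values in $[-1,1]^d$, and its law $P$ has density $p$ with respect to the Lebesgue measure $\lambda$. For $S\subseteq[d]$, the subvector $\mathbf X_S=(X_j)_{j\in S}$ has density $p_S$, with $p_\emptyset=1$. The inner products of $L^2(P)$ and $L^2(\lambda)$ are $\langle\cdot,\cdot\rangle_P$ and $\langle\cdot,\cdot\rangle_\lambda$. The symbol $\oplus$ denotes an algebraic direct sum, which need not be orthogonal. An \emph{isomorphism} is a bounded linear bijection with bounded inverse.

\medskip
A functional ANOVA writes $f\in L^2(P)$ as a sum with one term for each set of variables:
\begin{equation}
f(\mathbf X)=\sum_{S\subseteq[d]}f_S(\mathbf X_S).
\end{equation}
For independent inputs, the terms can be made mutually orthogonal \citep{hoeffding}. For dependent inputs, one asks that $f_S$ be orthogonal to the functions of $\mathbf X_T$ for each $T\subsetneq S$ \citep{stone,huang,hooker}. Existence and uniqueness are then usually obtained from a lower bound on the norm of a sum of components. \citet[Lemma~3.1]{stone} and \citet[Lemma~1]{chastaing} prove such a bound by induction, and \citet{idrissi} derive one from a condition on angles between subspaces.

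\citet{source} made the components explicit for densities bounded above and below, after a finite-dimensional version for categorical inputs \citep{categorical}. Their main theorem (Theorem~3.4 there) expands $f_S$ in Legendre products divided by $p_S$. The proof first establishes that these functions form a Riesz basis. It builds an operator, shows that it is block triangular, inverts the diagonal blocks by the Lax--Milgram theorem, and applies the open mapping theorem. It then checks hierarchical orthogonality on pairs of basis functions, and extends it to all lower-order functions by a second use of the Riesz property. Finally, a quoted uniqueness theorem identifies the resulting decomposition with the generalized ANOVA.

This note proves the same theorem without inverting an operator matrix, without a lower bound of Stone's type, and without quoting existence or uniqueness. Two of its ideas have clear precedents.

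The first is to multiply $f_S$ by $p_S$. \citet{hooker} expresses hierarchical orthogonality as $\int f_S\,p_S\,dx_j=0$ for $j\in S$; see also \citet[Eq.~(4.2)]{rahman}. Part~(ii) of our Lemma~\ref{lem:two} is this condition in the language of subspaces. For main effects, \citet[proof of Theorem~2.6]{additive} already expand $p_jf_j$ in an orthonormal basis and divide by $p_j$.

The second is to work downward from the highest order. The purification algorithm of \citet{lengerich} does so for tree-based models, and the same ordering underlies the triangular matrix of \citet{source}. Exchanging complements is itself elementary linear algebra, in the spirit of Steinitz. What we add is the observation that this exchange, applied to the classical decomposition, settles the whole problem.

\paragraph{Contribution.}
\begin{enumerate}
\item We prove the main theorem of \citet{source}, together with the existence and uniqueness of the decomposition (Theorem~\ref{thm:main}). The entire argument is in Appendices~\ref{app:lemma} and~\ref{app:main}.
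\item We deduce their Riesz basis theorem, with constants that depend only on the dimension and the density bounds (Corollary~\ref{cor:riesz}), and their result for independent inputs (Corollary~\ref{cor:indep}).
\end{enumerate}

\section{Preliminaries}

\subsection{Generalized Functional ANOVA}

The following hypothesis, which is that of \citet{source}, is in force throughout. We do not need $p$ to be continuous.

\begin{assumption}\label{ass}
There are constants $c_1,c_2$ with $0<c_1\le p\le c_2<\infty$ on $[-1,1]^d$.
\end{assumption}

Integrating these bounds gives
\begin{equation}\label{eq:bounds}
c_1\|g\|_\lambda^2\le\|g\|_P^2\le c_2\|g\|_\lambda^2
\qquad\text{and}\qquad
c_1\le p_S\le 2^dc_2 .
\end{equation}
Thus $L^2(P)$ and $L^2(\lambda)$ are a single vector space $L^2$ with two equivalent norms. Let $L^2_S\subseteq L^2$ consist of the functions of $\mathbf x_S$ alone. The \emph{lower-order space} and the \emph{generalized ANOVA space} of $S$ are
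\begin{equation}
N_S\coloneqq\sum_{T\subsetneq S}L^2_T,
\qquad
\mathcal H_S\coloneqq\bigl\{h\in L^2_S:\ \langle h,g\rangle_P=0\ \text{ for all } g\in N_S\bigr\},
\end{equation}
with $N_\emptyset=\{0\}$. The \emph{hierarchical orthogonality constraint} on $f_S\in L^2_S$ says exactly that $f_S\in\mathcal H_S$. The problem of \citet{hooker}, which defines the components of $f$, therefore reads as follows.
\begin{tcolorbox}
\begin{equation}\label{eq:problem}
\text{Minimize}\quad\Bigl\|f-\sum_{S\subseteq[d]}f_S\Bigr\|_P^2
\quad\text{subject to}\quad f_S\in\mathcal H_S\ \text{ for all } S\subseteq[d].
\end{equation}
\end{tcolorbox}

\subsection{Standard Functional ANOVA}

Let $\phi_m$ be the Legendre polynomial of degree $m$, normalized in $L^2([-1,1])$. For $S\subseteq[d]$ and $\bm m\in\mathbb N_+^{S}$, set
\begin{equation}
\psi_S^{(\bm m)}(\mathbf x)\coloneqq 2^{-(d-|S|)/2}\prod_{j\in S}\phi_{m_j}(x_j),
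\qquad
V_S\coloneqq\overline{\operatorname{span}}\bigl\{\psi_S^{(\bm m)}:\bm m\in\mathbb N_+^S\bigr\}.
\end{equation}
The empty set carries a single, empty, multi-index. The functions $\psi_S^{(\bm m)}$ are $\lambda$-orthonormal, and for every $S$,
\begin{equation}\label{eq:classical}
L^2_S=\bigoplus_{T\subseteq S}V_T,\qquad\text{with $\lambda$-orthogonal summands.}
\end{equation}
This is the classical decomposition for uniform inputs, recalled in Appendix~\ref{app:legendre}. It does not involve $p$.

\section{Theoretical Characterization}

We state the results here and prove them in Appendix~\ref{app:proofs}.

\subsection{The Distribution-Adapted Family}

\begin{definition}[\citealp{source}]
The family $\Xi$ consists of the functions
\begin{equation}
\xi_S^{(\bm m)}\coloneqq\psi_S^{(\bm m)}/p_S,\qquad S\subseteq[d],\quad\bm m\in\mathbb N_+^S .
\end{equation}
\end{definition}

The original definition takes the constant $\xi_\emptyset$ to be $1$ instead of $2^{-d/2}$, which only rescales one coefficient. The next lemma compares the two spaces attached to a single set $S$.

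\begin{lemma}[Two Complements]\label{lem:two}
For every $S\subseteq[d]$:
\begin{enumerate}
\item[(i)] $N_S\oplus V_S=L^2_S=N_S\oplus\mathcal H_S$;
\item[(ii)] $h\mapsto p_Sh$ is an isomorphism from $\mathcal H_S$ onto $V_S$.
\end{enumerate}
\end{lemma}

In particular $\xi_S^{(\bm m)}\in\mathcal H_S$, so the family $\Xi$ is hierarchically orthogonal.

\subsection{The Representation Theorem}

Part~(i) lets us exchange each $V_S$ for $\mathcal H_S$ in the classical decomposition. Part~(ii) carries the Legendre basis of $V_S$ over to $\mathcal H_S$. Together they give the theorem.

\begin{tcolorbox}
\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:spaces}
L^2(P)=\bigoplus_{S\subseteq[d]}\mathcal H_S
\qquad\text{and}\qquad
\mathcal H_S=\overline{\operatorname{span}}\bigl\{\xi_S^{(\bm m)}:\bm m\in\mathbb N_+^S\bigr\}.
\end{equation}
For each $f\in L^2(P)$, problem~\eqref{eq:problem} has exactly one solution $(f_S)$, and $f=\sum_Sf_S$. There is exactly one family of real coefficients such that, in $L^2(P)$,
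\begin{equation}\label{eq:expansion}
f_S=\sum_{\bm m\in\mathbb N_+^S}\theta_S^{(\bm m)}\,\xi_S^{(\bm m)}\qquad\text{for all }S\subseteq[d],
\end{equation}
namely $\theta_S^{(\bm m)}=\langle p_Sf_S,\psi_S^{(\bm m)}\rangle_\lambda$. This family is square-summable, and the series converge unconditionally.
\end{theorem}
\end{tcolorbox}

Recall that a \emph{Riesz basis} is the image of an orthonormal basis under an isomorphism of Hilbert spaces. The proof of Theorem~\ref{thm:main} does not use the following result.

\begin{corollary}[Riesz Basis]\label{cor:riesz}
The family $\Xi$ is a Riesz basis of $L^2(P)$. There are constants $C_{\min},C_{\max}>0$, depending only on $d,c_1,c_2$, such that for all $\bm a\in\ell^2$,
\begin{equation}\label{eq:riesz}
C_{\min}\|\bm a\|_{\ell^2}^2\le\Bigl\|\sum_{S,\bm m}a_S^{(\bm m)}\xi_S^{(\bm m)}\Bigr\|_P^2\le C_{\max}\|\bm a\|_{\ell^2}^2 .
\end{equation}
\end{corollary}

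\begin{remark}[Other Inputs]
The proofs use no special property of polynomials or of the cube. One may replace $\lambda$ by a product $\nu_1\otimes\dots\otimes\nu_d$ of probability measures, and $(\phi_m)$ by finite or countable orthonormal bases of the spaces $L^2(\nu_j)$ with $\phi_0=1$. Densities, including the one in Assumption~\ref{ass}, are then taken with respect to this product, and the powers of $2$ disappear. This covers mixed continuous and categorical inputs.
\end{remark}

\subsection{The Independent Setting}

\begin{corollary}[Orthogonality]\label{cor:indep}
If $X_1,\dots,X_d$ are independent and $S\ne T$, then $\mathcal H_S$ and $\mathcal H_T$ are $P$-orthogonal. In particular, so are distinct blocks of $\Xi$.
\end{corollary}

\section{Discussion}

\paragraph{Conclusion.}
The lower-order space $N_S$ does not depend on the density; only its orthogonal complement does. The classical decomposition already shows that $N_S$ is closed, and it already provides a direct sum equal to $L^2$. Earlier proofs establish the corresponding facts under $P$ through a lower bound or an operator inversion. The exchange inherits them from the uniform case.

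\paragraph{Limitations \& Future Work.}
Our argument needs the two norms to be equivalent. It therefore does not replace the existence results of \citet{chastaing} and \citet{idrissi} for distributions outside Assumption~\ref{ass}. The constants that our proof gives in \eqref{eq:riesz} deteriorate quickly with $d$. Dimension-free constants are known for main effects \citep{additive}, and it would be useful to determine the best dependence on $d$ at higher orders.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI system.

\subsection*{Reproducibility statement}
The two textbook theorems on which the proofs rest are stated in Appendix~\ref{app:legendre} and at the start of Appendix~\ref{app:proofs}. No result about dependent inputs is assumed.

\appendix

\section{Legendre Polynomials}\label{app:legendre}

\begin{theorem}[\citealp{szego,reed}]\label{thm:legendre}
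For every finite set $S$, the products $\prod_{j\in S}\phi_{\alpha_j}(x_j)$ with integers $\alpha_j\ge0$ form an orthonormal basis of $L^2([-1,1]^S)$ for the Lebesgue measure.
\end{theorem}

After multiplication by $2^{-(d-|S|)/2}$, these products form a $\lambda$-orthonormal basis of $L^2_S$. Since $\phi_0=2^{-1/2}$, those with $\{j:\alpha_j>0\}=T$ are exactly the functions $\psi_T^{(\bm m)}$. Grouping them by $T$ gives \eqref{eq:classical}.

\section{Proofs}\label{app:proofs}

Besides Theorem~\ref{thm:legendre}, we use the \emph{projection theorem}: if $N$ is a closed subspace of a Hilbert space $E$, then $E=N\oplus N^\perp$ \citep[Chapter~5]{brezis}.

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:lemma}

\begin{proof}
(i) By \eqref{eq:classical},
\begin{equation}\label{eq:lower}
N_S=\bigoplus_{T\subsetneq S}V_T ,
\end{equation}
so $N_S$ and $V_S$ are each other's $\lambda$-orthogonal complements in $L^2_S$. This gives the first equality, and shows that $N_S$ is closed for either of the two equivalent norms. The projection theorem in the Hilbert space $(L^2_S,\langle\cdot,\cdot\rangle_P)$ gives the second equality.

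(ii) By \eqref{eq:bounds}, multiplication by $p_S$ is an isomorphism of $L^2_S$. For $h\in L^2_S$ and $g\in N_S$, integrating out the variables outside $S$ gives
\begin{equation}
\langle h,g\rangle_P=\int_{[-1,1]^S}h\,g\,p_S\,d\mathbf x_S=2^{|S|-d}\,\langle p_Sh,g\rangle_\lambda .
\end{equation}
Hence $h\in\mathcal H_S$ if and only if $p_Sh$ is $\lambda$-orthogonal to $N_S$, that is, $p_Sh\in V_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Exchange.} Start from $L^2=\bigoplus_SV_S$ and visit the sets $S$ one at a time, from largest to smallest. When $S$ is reached, every summand $V_T$ with $T\subseteq S$ is still in place. Let $R$ be the sum of the other current summands. By \eqref{eq:lower} and Lemma~\ref{lem:two}(i),
\begin{equation}
L^2=R\oplus\Bigl(\bigoplus_{T\subsetneq S}V_T\Bigr)\oplus V_S
=R\oplus\Bigl(\bigoplus_{T\subsetneq S}V_T\Bigr)\oplus\mathcal H_S ,
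\end{equation}
and we replace $V_S$ by $\mathcal H_S$. After the last set, $L^2=\bigoplus_S\mathcal H_S$. So exactly one admissible family $(f_S)$ makes the objective in \eqref{eq:problem} vanish, and it is the only minimizer.

\emph{Expansion.} By Lemma~\ref{lem:two}(ii), for any order of summation, \eqref{eq:expansion} is equivalent to
\begin{equation}
p_Sf_S=\sum_{\bm m\in\mathbb N_+^S}\theta_S^{(\bm m)}\psi_S^{(\bm m)} .
\end{equation}
This is an expansion of $p_Sf_S\in V_S$ in an orthonormal basis of $V_S$. It holds precisely when $\theta_S^{(\bm m)}=\langle p_Sf_S,\psi_S^{(\bm m)}\rangle_\lambda$ for all $\bm m$, and these coefficients are square-summable. The same isomorphism shows that the closed span of the $\xi_S^{(\bm m)}$ is $V_S/p_S=\mathcal H_S$.
\end{proof}

\begin{remark}
For $d=2$, where $V_\emptyset=\mathcal H_\emptyset$ is the space of constants, the exchanges are
\begin{align*}
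L^2&=V_\emptyset\oplus V_1\oplus V_2\oplus V_{12}
=V_\emptyset\oplus V_1\oplus V_2\oplus\mathcal H_{12}\\
&=V_\emptyset\oplus V_1\oplus\mathcal H_2\oplus\mathcal H_{12}
=V_\emptyset\oplus\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_{12}.
\end{align*}
\end{remark}

\subsection{Proof of Corollary~\ref{cor:riesz}}

\begin{proof}
Let $\Pi_S$ be the $\lambda$-orthogonal projection onto $V_S$. The bounded map $u\mapsto\sum_S(\Pi_Su)/p_S$ sends $\psi_S^{(\bm m)}$ to $\xi_S^{(\bm m)}$. By Lemma~\ref{lem:two}(ii) and \eqref{eq:spaces}, it is a bijection from $L^2(\lambda)$ onto $L^2(P)$, with inverse $f\mapsto\sum_Sp_Sf_S$. It remains to bound each map $f\mapsto f_S$.

Let $Q_S$ be the $P$-orthogonal projection onto $\mathcal H_S$. Since $f_S-\Pi_Sf_S\in N_S$, we have $f_S=Q_S\Pi_Sf_S$. By \eqref{eq:classical}, $\Pi_Sf_T=0$ unless $T\supseteq S$. Therefore
\begin{equation}
f_S=Q_S\Pi_S\Bigl(f-\sum_{T\supsetneq S}f_T\Bigr).
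\end{equation}
By \eqref{eq:bounds}, $Q_S\Pi_S$ has norm at most $\sqrt{c_2/c_1}$ on $L^2(P)$. Downward induction on $|S|$ now bounds $f\mapsto f_S$ in terms of $d$ and $c_2/c_1$. Thus the bijection and its inverse are both bounded in terms of $d,c_1,c_2$, and Parseval's identity gives \eqref{eq:riesz}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:indep}}

\begin{proof}
By symmetry, assume $S\not\subseteq T$. Let $h\in\mathcal H_S$ and $g\in\mathcal H_T$. By independence, $\mathbb E[g\mid\mathbf X_S]$ is a function of $\mathbf X_{S\cap T}$, so it lies in $N_S$. Hence $\langle h,g\rangle_P=\langle h,\mathbb E[g\mid\mathbf X_S]\rangle_P=0$.
\end{proof}

\end{document}
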